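# On Bounding the Singular Values of Convolutional Layers using the Parallelogram Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits LipBound, the upper bound of Araujo et al. (2021) on the Lipschitz constant of a convolutional layer. Its original proof rests on a Widom identity for doubly-block Toeplitz matrices. Shorter proofs are available, based on Parseval's identity or on the diagonalization of circulant matrices. We give a more elementary proof, which uses no integral, orthogonality relation or eigenvalue. It repeatedly moves the odd-numbered pixels of a signal into new channels, and applies the parallelogram law at each step, until one pixel is left. The argument is self-contained and yields the full theorem, together with its known sharper form.

## 1 Introduction

Lipschitz constants are widely used to control the generalization and the robustness of neural networks. For a convolutional layer, this constant is the largest singular value of a matrix that is usually too large to decompose. Araujo et al. (2021) bound it by a quantity that depends only on the trigonometric polynomials generated by the kernel.

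Proving such a bound means turning an inequality that holds at each frequency into an inequality between the norms of two signals. The short proofs we know of do this through the orthogonality of complex exponentials.

In this paper we reduce instead to signals with a single pixel, for which the two inequalities coincide. The reduction halves the width of a signal and doubles its number of channels. Channels, which cause most of the work in the original proof, are thus what makes our induction possible. Our contributions are as follows:

1. We prove a comparison lemma for vector-valued polynomials from the parallelogram law alone.
2. We deduce the main theorem of Araujo et al. (2021) by one multiplication of polynomials, without using any result on Toeplitz matrices or Fourier series.
3. We compare this proof with the shortest known ones and identify the ingredients it removes.

## 2 Related Work

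The norm of a Toeplitz matrix is classically bounded by the supremum of its generating function (Grenander and Szegő 1958; Gray 2006). Block versions are treated by Tilli (1998) and by Gutiérrez-Gutiérrez and Crespo (2012). Araujo et al. (2021) combine the scalar and block bounds to handle one channel. They then extend an identity of Widom (1976) to handle several.

Yi (2020, Lemma 4) bounds the norm of a layer by the supremum of the spectral norm of its matrix-valued generating function. This is sharper than LipBound, and is the starting point of Grishina, Gorbunov, and Rakhuba (2024). The standard proof of such bounds uses Parseval's identity; see Djehiche and Mazhar (2022, Proposition B.2) for a one-dimensional instance. It is the simplest earlier proof we know and the closest to ours, and we recall it in Section 5.

Another approach uses circular convolutions, whose singular values were computed by Sedghi, Gupta, and Long (2019). A zero-padded convolution is a submatrix of a larger circular one. Runkel et al. (2021) use this embedding for depthwise layers.

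Finally, the tools in our proof are well known. Splitting a polynomial into even and odd parts is the basic step of the fast Fourier transform (Cooley and Tukey 1965). In filter bank theory it is called the polyphase decomposition, and Equation (5) below is familiar there (Vaidyanathan 1993). Su, Byeon, and Huang (2021) use this decomposition, along with Parseval's identity, to design orthogonal layers. Iterating the parallelogram law on the unit circle is also the idea behind the Rudin–Shapiro polynomials (Rudin 1959). We claim no novelty for these tools or for the inequalities. Our contribution is the induction on the number of pixels as a proof of the bound, which we have not seen elsewhere.

## 3 A Primer on Convolution Matrices and Vector-Valued Polynomials

We write $\|\cdot\|$ for the Euclidean norm and $\sigma_1(\mathbf A)=\sup_{\|\mathbf x\|=1}\|\mathbf A\mathbf x\|$ for the maximal singular value.

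### 3.1 The matrix of a convolutional layer

Let $P=\{0,\dots,n-1\}^2$ be the set of pixels. A kernel of degree at most $d$ is a family of real or complex $cin\times cout$ matrices $(\mathbf K_h)_{h\in\mathbb Z^2}$ that vanish outside $\{-d,\dots,d\}^2$. Its generating functions $f_{ij}$ are the entries of

$$
F(\omega)=\sum_h \mathbf K_h\,e^{\mathbf i(h_1\omega_1+h_2\omega_2)},\qquad \omega\in[0,2\pi]^2 .
$$

The doubly-block Toeplitz matrix $\mathbf D(f_{ij})$ has the entry $(\mathbf K_{a-b})_{ij}$ in row $a\in P$ and column $b\in P$. The opposite convention, with $b-a$, replaces $\omega$ by $-\omega$ and changes none of the suprema below. The matrix to be bounded is

$$
\mathbf M=\begin{pmatrix}
\mathbf D(f_{11})&\cdots&\mathbf D(f_{1,cout})\\
\vdots&&\vdots\\
\mathbf D(f_{cin,1})&\cdots&\mathbf D(f_{cin,cout})
\end{pmatrix}.
$$

If we group the coordinates of a vector by pixel, as $\mathbf x=(\mathbf x_b)_{b\in P}$ with $\mathbf x_b\in\mathbb C^{cout}$, this definition reads

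$$
(\mathbf M\mathbf x)_a=\sum_{b\in P}\mathbf K_{a-b}\,\mathbf x_b,\qquad a\in P. \tag{1}
$$

The setting of Araujo et al. (2021) is the case of real kernels with $d=n-1$. We allow any $d$.

### 3.2 The energy of a polynomial

For $z=(z_1,z_2)$, write $z^a=z_1^{a_1}z_2^{a_2}$. The *torus* is the set where $|z_1|=|z_2|=1$. A *vector-valued polynomial* is a finite sum $p(z)=\sum_a\mathbf p_a z^a$ with nonnegative exponents and with coefficients in some $\mathbb C^r$. Its *energy* is

$$
E(p)=\sum_a\|\mathbf p_a\|^2 .
$$

One can view $p$ as an image with $r$ channels, and $E(p)$ as its squared norm.

## 4 Bound on the Singular Values of Convolutional Layers

We need a single lemma, which passes from the values of polynomials to their coefficients.

**Lemma 1 (Comparison of energies).** *Let $p$ and $q$ be vector-valued polynomials, with coefficients of any two dimensions. If $\|q(z)\|\le\|p(z)\|$ on the torus, then $E(q)\le E(p)$.*

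Equation (1) is the rule for multiplying polynomials. We can therefore apply the lemma with $p$ a multiple of the input and $q$ the output before cropping. This gives the theorem.

**Theorem 1 (Main Result: Bound on the maximal singular value of a convolution).** *Let $\mathbf M$ and $F$ be as in Section 3.1. Then*

$$
\sigma_1(\mathbf M)\;\le\;\sup_\omega\sigma_1(F(\omega))\;\le\;\sqrt{\sum_{j=1}^{cout}\sup_\omega\sum_{i=1}^{cin}|f_{ij}(\omega)|^2}. \tag{2}
$$

*The same holds with the two summations exchanged.*

The right-hand side is LipBound, so (2) contains Theorem 5 of Araujo et al. (2021). Their statement and their proof order the two indices differently, and Theorem 1 covers both readings. The middle term is the bound of Yi (2020). Both proofs are given in full in the supplementary material below.

## 5 Analysis of the Proof and Comparison with Other Approaches

Let $L=\sup_\omega\sigma_1(F(\omega))$ and $\hat{\mathbf x}(\omega)=\sum_b\mathbf x_be^{\mathbf i b\cdot\omega}$. With integrals taken for the normalized measure on $[0,2\pi]^2$, the standard proof is

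$$
\|\mathbf M\mathbf x\|^2\le\int\|F\hat{\mathbf x}\|^2\le L^2\int\|\hat{\mathbf x}\|^2=L^2\|\mathbf x\|^2. \tag{3}
$$

Our proof shares with (3) the encoding of a convolution as a product. The rest of the work in (3) lies in Parseval's identity. To prove that identity, one introduces the integral, establishes the orthogonality of the exponentials, and expands a squared norm over all pairs of pixels. Our induction replaces these steps by an identity between two vectors. Table 1 compares the ingredients.

| Proof | Auxiliary objects | Main facts required |
|---|---|---|
| Araujo et al. | Four Hankel-type operators | Scalar and block Toeplitz bounds, positivity lemmas, a Widom identity with eight correction terms |
| Circulant embedding | A larger periodic layer, the Fourier matrix | Orthogonality of the discrete Fourier basis, block diagonalization |
| Parseval | Polynomials, integrals over the torus | Orthogonality of exponentials, Parseval's identity, monotonicity of the integral |
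| **This paper** | Polynomials | The parallelogram law |

*Table 1: Ingredients of four proofs of LipBound, apart from elementary norm inequalities.*

The gain over (3) is in prerequisites rather than in line count. For a reader who takes Parseval's identity as given, Lemma 1 is immediate and (3) is shorter. The two arguments are also related, since unrolling our induction sums the hypothesis over roots of unity whose order is a power of two. The induction, however, never has to form that sum or prove an orthogonality relation for it.

## 6 Application: Other Convolutional Layers

The proof uses only that the pixels of the output are distinct coefficients of the product polynomial, or zeros. This remains true for any stride and any width of zero padding, so (2) holds for those layers too. The induction treats one variable at a time, so it also applies to rectangular inputs with any number of spatial dimensions.

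## 7 Conclusion

We derived LipBound, and the sharper bound that implies it, from the parallelogram law and the Cauchy–Schwarz inequality. Once the number of channels is allowed to grow, an image can be reduced to one pixel by successive halvings, and neither Toeplitz theory nor integration is needed.

## References

Araujo, A.; Negrevergne, B.; Chevaleyre, Y.; and Atif, J. 2021. On Lipschitz Regularization of Convolutional Layers using Toeplitz Matrix Theory. In *AAAI*. arXiv:2006.08391.

Cooley, J. W.; and Tukey, J. W. 1965. An algorithm for the machine calculation of complex Fourier series. *Mathematics of Computation* 19: 297–301.

Djehiche, B.; and Mazhar, O. 2022. Efficient learning of hidden state LTI state space models of unknown order. arXiv:2202.01625.

Gray, R. M. 2006. Toeplitz and circulant matrices: A review. *Foundations and Trends in Communications and Information Theory* 2(3): 155–239.

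Grenander, U.; and Szegő, G. 1958. *Toeplitz Forms and Their Applications*. University of California Press.

Grishina, E.; Gorbunov, M.; and Rakhuba, M. 2024. Tight and Efficient Upper Bound on Spectral Norm of Convolutional Layers. arXiv:2409.11859.

Gutiérrez-Gutiérrez, J.; and Crespo, P. M. 2012. Block Toeplitz matrices: Asymptotic results and applications. *Foundations and Trends in Communications and Information Theory* 8(3): 179–257.

Rudin, W. 1959. Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society* 10: 855–859.

Runkel, C.; Etmann, C.; Möller, M.; and Schönlieb, C.-B. 2021. Depthwise Separable Convolutions Allow for Fast and Memory-Efficient Spectral Normalization. arXiv:2102.06496.

Sedghi, H.; Gupta, V.; and Long, P. M. 2019. The Singular Values of Convolutional Layers. In *ICLR*.

Su, J.; Byeon, W.; and Huang, F. 2021. Scaling-up Diverse Orthogonal Convolutional Networks with a Paraunitary Framework. arXiv:2106.09121.

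Tilli, P. 1998. Singular values and eigenvalues of non-Hermitian block Toeplitz matrices. *Linear Algebra and its Applications* 272: 59–89.

Vaidyanathan, P. P. 1993. *Multirate Systems and Filter Banks*. Prentice Hall.

Widom, H. 1976. Asymptotic behavior of block Toeplitz matrices and determinants. II. *Advances in Mathematics* 21(1): 1–29.

Yi, X. 2020. Asymptotic Singular Value Distribution of Linear Convolutional Layers. arXiv:2006.07117.

# Supplementary Material

## A Main Proofs

We use the parallelogram law in the form

$$
\|\mathbf u+\mathbf v\|^2+\|\mathbf u-\mathbf v\|^2=2\left(\|\mathbf u\|^2+\|\mathbf v\|^2\right). \tag{4}
$$

### A.1 Proof of Lemma 1 – Comparison of Energies

*Proof.* Let $m_k$ be the largest exponent of $z_k$ in $p$ or $q$, with $m_k=0$ if $z_k$ does not occur. We use induction on $m_1+m_2$, for all dimensions of the coefficients at once. If $m_1+m_2=0$, both polynomials are constant and the claim is the hypothesis.

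Otherwise, assume by symmetry that $m_1\ge1$. Separate the even and odd powers of $z_1$, and stack the two parts:

$$
p(z_1,z_2)=p_0(z_1^2,z_2)+z_1\,p_1(z_1^2,z_2),\qquad \tilde p=\begin{pmatrix}p_0\\ p_1\end{pmatrix}.
$$

The coefficients have only been rearranged, so $E(\tilde p)=E(p)$. On the torus, (4) gives

$$
\|p(z_1,z_2)\|^2+\|p(-z_1,z_2)\|^2=2\,\|\tilde p(z_1^2,z_2)\|^2. \tag{5}
$$

Define $\tilde q$ in the same way. Adding the squared hypothesis at $(z_1,z_2)$ and at $(-z_1,z_2)$ yields $\|\tilde q(z_1^2,z_2)\|\le\|\tilde p(z_1^2,z_2)\|$. Every point of the torus has the form $(z_1^2,z_2)$, so the pair $\tilde p,\tilde q$ satisfies the hypothesis of the lemma. For this pair, $m_1$ has dropped to $\lfloor m_1/2\rfloor$ and $m_2$ is unchanged. By induction, $E(q)=E(\tilde q)\le E(\tilde p)=E(p)$. ∎

### A.2 Proof of Theorem 1 – Bound on the Maximal Singular Value of a Convolution

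*Proof.* Let $L=\sup_\omega\sigma_1(F(\omega))$ and $\delta=(d,d)$. Given $\mathbf x$, define the polynomials

$$
p(z)=\sum_{b\in P}\mathbf x_bz^b,\qquad q(z)=\Big(\sum_h\mathbf K_hz^{h+\delta}\Big)\,p(z).
$$

By (1), for each $a\in P$ the coefficient of $z^{a+\delta}$ in $q$ is $(\mathbf M\mathbf x)_a$. At $z=(e^{\mathbf i\omega_1},e^{\mathbf i\omega_2})$ we have $\|q(z)\|=\|F(\omega)p(z)\|\le\|Lp(z)\|$. Lemma 1 therefore gives

$$
\|\mathbf M\mathbf x\|^2\le E(q)\le E(Lp)=L^2\|\mathbf x\|^2,
$$

which is the first inequality in (2). For the second, the Cauchy–Schwarz inequality applied to each row of $F(\omega)$ gives

$$
\sigma_1(F(\omega))^2\le\sum_{i,j}|f_{ij}(\omega)|^2\le\sum_{j}\sup_{\omega'}\sum_{i}|f_{ij}(\omega')|^2
$$

for every $\omega$. The last step is equally valid with the two summations exchanged. ∎
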